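# Best-Case Generalization Below the Edge of Stability: A Curse of Dimensionality for a Single Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Known generalization lower bounds for two-layer ReLU networks below the edge of stability exhibit a bad stable network. They leave open the possibility that gradient descent selects a good one. We show that for inputs on the sphere $\mathbb S^{d-1}$, $d\ge4$, there may be no good network to select, even when the labels come from a single neuron without noise. Every finite teacher with a kink has a critical step size. Below it, stable networks of bounded norm approximate the teacher arbitrarily well. Above it, the *best* stable network of any width with squared norm at most $S$ has error of exact order $S^{-9/(2d-3)}$, for $S$ up to $(n/\log n)^{2-1/(d-1)}$ with $n$ samples. For all larger $S$ we determine the rate up to logarithms of $n$. In high dimension, the error on a single neuron decreases at most polylogarithmically in the norm, until the norm is exponential in $d$. Both results yield lower bounds on the running time of stable gradient descent.

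## 1 Introduction

Can gradient descent (GD) escape the curse of dimensionality by choosing well among its stable solutions? With step size $\eta$, GD tends to operate where the top Hessian eigenvalue is at most about $2/\eta$ (Cohen et al., 2021). Liang, Cloninger, Parhi and Wang (2025a) showed that the statistical value of this *below-edge-of-stability* (BEoS) condition depends on how easily half-spaces shatter the data. Their guarantees weaken as mass moves toward the unit sphere. On the sphere itself, they construct a stable network that memorizes any bounded labels.

These negative results concern the worst member of a class. One could therefore hope that stability is merely an incomplete description of GD, and that an additional bias, such as small norm or early stopping, would recover dimension-free rates for simple targets. To find the limit of all such improvements, we study the best member of the class.

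**Contributions.** We show that a large step size can itself cause the curse of dimensionality.

- **An Exact Best-Case Rate.** For every finite teacher with a kink we identify the critical step size, and above it we determine the smallest error of a BEoS network as a function of its norm and the sample size (Theorem 3.2). This gives the exact order of the smallest generalization gap among BEoS interpolants of given norm (Corollary 3.3).
- **A Logarithmic Barrier in High Dimension.** For a single neuron, every BEoS network whose path norm is $B\le e^{cd}$ times the teacher's has relative risk at least $c(\log B)^{-11/2}$. All constants are absolute (Theorem 3.4).
- **Lower Bounds on Training Time.** Along a BEoS trajectory with bounded loss, the squared norm grows at most linearly. Reaching relative risk $\epsilon$ on a single neuron therefore takes $\exp(\Omega(\min\{d,\epsilon^{-2/11}\}))$ steps, at every width (Corollary 3.6).

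**Technical novelty.** The weighted path norm of earlier work comes from testing the Hessian against a constant function. We test it against bands of every width around a kink of the teacher. We then build a functional that measures how much of the kink a given neuron can supply. The matching construction assembles the kink from small tangent caps, using a fractional deconvolution in stereographic coordinates.

**Related work.** Mulayoff et al. (2021) and Nacson et al. (2023) derived the weighted path norm constraint, and Qiao et al. (2024) and Liang et al. (2025a,b) turned it into generalization bounds. Wen et al. (2023) also construct flat memorizing networks.

The closest result about *all* stable networks is due to Nacson et al. (2023). They show that a target violating the constraint cannot be stably approximated inside the convex hull of the data, and that smooth targets can be stably approximated for some step size. Their obstruction does not apply on the sphere. There we show that approximation is possible for every $\eta<2$, and we compute its cost.

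Converting a norm lower bound into a time lower bound is an idea of Wojtowytsch and E (2020), whose hard targets are Lipschitz functions outside the Barron space. Our targets are finite networks. For comparison, small-step GD learns a single neuron at rate $T^{-3}$ in a related overparameterized model (Xu and Du, 2023), and Chen and Bruna (2023) analyze a one-neuron student beyond the stability threshold. That a sphere detects a singularity only through tangency is classical in integral geometry (Louis and Quinto, 2000). We prove the quantitative form that we need.

**Scope of analysis.** The lower bounds hold simultaneously for all BEoS parameters of all finite widths, with no assumption of stationarity or bounded outputs. The upper bounds are constructions that use the teacher. They show that the lower bounds are tight for the BEoS class.

## 2 Preliminaries and Notations

**Neural network, data, and loss.** Let $d\ge4$ and $m=d-1$. The inputs $x_1,\dots,x_n$ are i.i.d. from the uniform law $\sigma$ on $\mathbb S^{d-1}$, and the labels are $y_i=f^*(x_i)$. We write $\sigma_n$, $\mathbb E_n$ and $\|\cdot\|_n$ for the empirical measure, mean and $L^2$ norm. A network is
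$$f_\theta(x)=\sum_{k=1}^K v_k\,\phi(w_k^\top x-b_k)+\beta=\sum_{k=1}^K a_k\,\phi_{u_k,t_k}(x)+\beta .$$
Here $\phi(s)=s_+$, $w_k\neq0$, $\phi_{u,t}(x)=\phi(u^\top x-t)$, $(u_k,t_k)=(w_k,b_k)/|w_k|$ and $a_k=v_k|w_k|$. Neuron $k$ is active on an open cap $\mathcal C_k$. The path norm is $\sum_k|a_k|\le\|\theta\|^2/2$. The training loss and the risk are
$$L(\theta)=\tfrac12\|f_\theta-f^*\|_n^2,\qquad R(\theta)=\tfrac12\|f_\theta-f^*\|_{L^2(\sigma)}^2 .$$

**The BEoS class.** Put $\Lambda=2/\eta$. The class $\Theta_{\rm BEoS}$ consists of all $\theta$ that have no input on an activation boundary and satisfy $\lambda_{\max}(\nabla^2L(\theta))\le\Lambda$. The output bias forces $\lambda_{\max}\ge1$, so we assume $\eta<2$. For $G_n=\mathbb E_n[\nabla_\theta f_\theta\nabla_\theta f_\theta^\top]$ we have
$$\lambda_{\max}(G_n)=\sup_{\|q\|_n\le1}\big|\mathbb E_n[q\nabla_\theta f_\theta]\big|^2.\tag{1}$$

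**Lemma 2.1.** *If no input lies on an activation boundary, then $\|\nabla^2L-G_n\|\le2\sqrt L$. If $\theta\in\Theta_{\rm BEoS}$, then for every function $q$,*
$$|\mathbb E_n[q\nabla_{(w,b,\beta)}f_\theta]|^2\le\Lambda\|q\|_n^2,\qquad |\mathbb E_n[q\nabla_{(v,\beta)}f_\theta]|^2\le\Lambda\|q\|_n^2 .\tag{2}$$
*In particular, for every set $U$,*
$$\sum_k v_k^2\,\sigma_n(\mathcal C_k\cap U)^2\le\Lambda\,\sigma_n(U),\qquad \sum_k|w_k|^2(\mathbb E_n\phi_{u_k,t_k})^2\le\Lambda .\tag{3}$$

*Proof.* Let $\bar x=(x,-1)$. The matrix $\nabla^2L-G_n$ only couples $v_k$ with $(w_k,b_k)$, through the vector $\mathbb E_n[(f_\theta-f^*)1_{\mathcal C_k}\bar x]$ of norm at most $2\sqrt L$. So the principal submatrices of $\nabla^2L$ indexed by $(w,b,\beta)$ and by $(v,\beta)$ equal those of $G_n$, which gives (2). Take $q=1_U$ and $q=1$ to get (3). ∎

**A sampling event.** For fixed $d$, caps and slabs form a VC class. By the relative deviation inequalities (Vapnik, 1998), with probability at least $1-1/n$ every cap or slab $U$ satisfies
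$$|\sigma_n(U)-\sigma(U)|\le\tfrac12\sigma(U)+C_d\,\frac{\log n}{n}.\tag{4}$$

## 3 The Tangency Principle and Best-Case Bounds

A network has two ways to reproduce a kink of the teacher. Neurons aligned with the kink are cheap in norm, but they fire on a constant fraction of the data, so stability limits their total weight. Small caps tangent to the kink add little sharpness, but each follows the kink only briefly. Once the first budget is exhausted, every accurate stable network must use the second mechanism.

### 3.1 A Critical Step Size and the Exact Rate Above It

**Definition 3.1.** A *kinked teacher* is a function $f^*=f_0+\sum_{j=1}^Ja_j^*\phi_{u_j^*,t_j^*}$, where $f_0\in C^\infty(\mathbb S^{d-1})$, $J\ge1$, $a_j^*\ne0$, $|t_j^*|<1$, and the kinks $\Sigma_j=\{x\in\mathbb S^{d-1}:x^\top u_j^*=t_j^*\}$ are distinct. Its *critical sharpness* and *critical step size* are
$$\lambda^*=\inf\Big\{\lambda_{\max}\big(\mathbb E_\sigma[\nabla_\theta f_\theta\nabla_\theta f_\theta^\top]\big):\ f_\theta-f^*\in C^\infty(\mathbb S^{d-1})\Big\},\qquad \eta^*=2/\lambda^*.$$

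Every finite network that is not affine on the sphere is a kinked teacher. For an admissible $\theta$, the coefficients $a_k$ of the neurons with boundary $\Sigma_j$ sum to $a_j^*$, since the gradient jumps must agree. The constant test function then gives $\lambda^*\ge1+2\sum_j|a_j^*|\,g_\sigma(u_j^*,t_j^*)$, where $g_\sigma>0$ is the population weight of Liang et al. (2025a). Hence $0<\eta^*<2$.

Define the best-case error by
$$\mathcal E(S)=\inf\{R(\theta)+L(\theta):\ \theta\in\Theta_{\rm BEoS},\ \|\theta\|^2\le S\},$$
and put
$$\Phi(n,S)=\min\Big\{S^{-\frac9{2d-3}},\ \Big(S^{-2}\big(\tfrac n{\log n}\big)^{\frac d{d-1}}\Big)^{\frac3{d-2}}\Big\},\qquad S_n=\big(\tfrac n{\log n}\big)^{\frac{2d-3}{d-1}}.$$
The first term attains the minimum exactly when $S\le S_n$.

**Theorem 3.2 (Best-case error).** *Fix $d\ge4$, a kinked teacher $f^*$ and $\eta<2$. There are constants $c,C,S_0>0$, depending only on these, such that the following holds with probability tending to one as $n\to\infty$.*

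*(a) If $\eta<\eta^*$, then $\mathcal E(S_0)=0$.*

*(b) If $\eta>\eta^*$, then*
$$c\,S^{-\frac9{2d-3}}\le\mathcal E(S)\le C\,S^{-\frac9{2d-3}}\qquad\text{for all }S_0\le S\le S_n,$$
*and $c\,\Phi(n,S)\le\mathcal E(S)\le(\log n)^C\,\Phi(n,S)$ for all $S\ge S_n$.*

**Sketch proof of Theorem 3.2.** Examine a kink at resolution $\varepsilon$. Above $\eta^*$, aligned neurons miss a fixed fraction of it, and the risk is of order at least $\varepsilon^3$ unless other neurons supply the rest. A cap of radius $r$ supplies about $\varepsilon^{d/2-1}r^{d/2}$ per unit of coefficient. Stability gives $\sum v_k^2\lesssim r^{3-2d}$ over such caps, so the best radius has $r^{3-2d}\asymp S$. The finest attainable resolution is then $\varepsilon\asymp r^3$, and the risk is $r^9$. Appendices A and B prove the lower bounds, and Appendix D proves the upper bounds.

For an interpolant, the generalization gap $|R-L|$ equals $R$.

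**Corollary 3.3 (Smallest gap of a stable interpolant).** *Let $\eta^*<\eta<2$. With probability tending to one, for all $n^{4/3}\le S\le S_n$,*
$$\inf\{R(\theta):\ \theta\in\Theta_{\rm BEoS},\ L(\theta)=0,\ \|\theta\|^2\le S\}\asymp S^{-\frac9{2d-3}}.$$

The proof is in Appendix D.3. The lower bound of Theorem 3.2 also shows that no rule for selecting a BEoS interpolant of norm $n^{O(1)}$ can achieve a gap better than $n^{-O(1/d)}$.

### 3.2 A Single Neuron in High Dimension

The constants above depend on $d$. The next result shows that the obstruction is already present when $n$ is proportional to $d$. Its teacher is normalized so that the zero network has risk $A^2/4$.

**Theorem 3.4 (Logarithmic barrier).** *There are absolute constants $c,C>0$ with the following property. Let $f^*(x)=A\sqrt d\,\phi(\mathbf e^\top x)$ with $|\mathbf e|=1$, and suppose that $\eta A\ge C$ and $n\ge d$. With probability at least $1-Ce^{-cn}$, for all $2\le B\le e^{cd}$, every $\theta\in\Theta_{\rm BEoS}$ with $\sum_k|a_k|\le B\cdot A\sqrt d$ satisfies*
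$$R(\theta)\ge c\,A^2(\log B)^{-11/2}.$$

**Sketch proof of Theorem 3.4.** Average the network over the directions orthogonal to $\mathbf e$. A neuron that is not aligned with the teacher becomes nearly polynomial around the kink, so a functional with $O(\log B)$ vanishing moments almost annihilates it. The aligned neurons have total weight $O(\sqrt d/\eta)$, which is too small. Appendix C gives the proof.

### 3.3 Consequences for Gradient Descent

**Proposition 3.5 (Norm growth).** *Let $\mathcal N(\theta)=\|\theta\|^2+\beta^2$. If $\theta\in\Theta_{\rm BEoS}$ and $\theta'=\theta-\eta\nabla L(\theta)$, then $\mathcal N(\theta')\le\mathcal N(\theta)+4\eta\|f^*\|_n\sqrt{2L(\theta)}$.*

*Proof.* Homogeneity gives $\langle\theta,\nabla_\theta f_\theta\rangle+\beta=2f_\theta$. With $q=f_\theta-f^*$, it follows that
$$\mathcal N(\theta')-\mathcal N(\theta)=-4\eta\|q\|_n^2-4\eta\,\mathbb E_n[qf^*]+\eta^2\big(|\nabla_{(w,b,\beta)}L|^2+|\nabla_{(v,\beta)}L|^2\big).$$
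By (2), the last term is at most $2\eta^2\Lambda\|q\|_n^2=4\eta\|q\|_n^2$. Apply Cauchy–Schwarz to the middle term. ∎

Summing over the steps gives the following.

**Corollary 3.6 (Training time).** *Let $\theta_0,\dots,\theta_T$ be consecutive GD iterates in $\Theta_{\rm BEoS}$ with losses at most $\bar L$. Put $S(T)=2\|\theta_0\|^2+4\eta T\|f^*\|_n\sqrt{2\bar L}$.*

*(a) On the event of Theorem 3.2(b), $R(\theta_T)+L(\theta_T)\ge c\,\Phi(n,\max\{S(T),S_0\})$.*

*(b) On the event of Theorem 3.4, $R(\theta_T)\ge cA^2(\log B_T)^{-11/2}$ whenever $B_T:=2+S(T)/(A\sqrt d)\le e^{cd}$.*

**Remark 3.7.** In practice, sharpness often hovers slightly above $2/\eta$. The two theorems use $\eta$ only through the ceiling $\Lambda$, so their lower bounds hold for any ceiling $\Lambda<\lambda^*$ and $\Lambda\le cA$, respectively. The proof of Proposition 3.5 then adds $4\eta(\eta\Lambda-2)L$ per step, and the growth remains linear.

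## 4 Discussion and Further Questions

On the sphere, stability permits a network to fit any bounded labels, yet it can forbid the efficient representation of one neuron. The missing weight must be supplied by many small caps. Rarely firing neurons, which Liang et al. (2025a) associate with the memorization of noise, are thus also forced by noiseless signals.

**Limitations.** We do not treat $d\le3$ or $\eta=\eta^*$, and we do not claim that the exponent $11/2$ is optimal. Corollary 3.6 assumes a sharpness ceiling along the trajectory. We do not show that GD attains the upper bounds.

**Further Questions.** What is the best-case rate when the width is bounded and the norm is not? Can an additional hidden layer, or a gradually decreasing step size, remove the barrier?

## A A Functional That Detects a Kink

Constants in this appendix are absolute. Fix a unit vector $\mathbf e$ and an offset $t_0=\tanh\tau_0$. Write
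$$x=\mathbf e\tanh\tau+\omega/\cosh\tau,\qquad \omega\perp\mathbf e,\quad|\omega|=1 .$$
Under $\sigma$, the vector $\omega$ is uniform and independent of $\tau$, and $\tau$ has density $\gamma_d\cosh^{1-d}\tau$ with $\gamma_d\asymp\sqrt d$. Let $Z$ be one coordinate of $\omega$, and let $H(s)=\mathbb E\phi(s+Z)$. Then
$$H''(s)=\gamma_{d-1}(1-s^2)^{d/2-2}\,1\{|s|<1\}.$$

For a neuron $(u,t)$, write $u=u_\parallel\mathbf e+u_\perp\mathbf e'$ with $u_\perp\ge0$ and $\mathbf e'\perp\mathbf e$ a unit vector. Put $Y(\tau)=u_\parallel\sinh\tau-t\cosh\tau$. Then
$$\cosh\tau\ \mathbb E_\omega\phi_{u,t}=\mathbb E\phi(Y+u_\perp Z),\qquad Y''=Y,\qquad (Y')^2=Y^2+u_\parallel^2-t^2 .\tag{5}$$
When $u_\perp>0$, the first quantity equals $u_\perp H(Y/u_\perp)$.

Fix an integer $p\ge2$ and $0<\varepsilon\le1$. Let $h=\varepsilon/(p+2)$ and $I=[\tau_0-\varepsilon,\tau_0+\varepsilon]$, and let $\mathcal A=\{x:\tau\in I\}$ be the corresponding band. Define numbers $c_i$ by
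$$\sum_{|i|\le p+1}c_i\,\zeta^i=\prod_{j=0}^p\big(2\cosh(jh)-\zeta-\zeta^{-1}\big).$$
The product is nonnegative on the unit circle and not identically zero, so $c_0>0$ and $|c_i|\le c_0$. It vanishes at $\zeta=e^{jh}$ for $|j|\le p$.

Fix a smooth $\psi$ supported in $(-\frac12,\frac12)$ with $0\le\psi\le1=\psi(0)$, and set
$$\Psi(\tau)=\sum_i\frac{c_i}{c_0}\,\psi\Big(\frac{\tau-\tau_0}h-i\Big),\qquad \Gamma(f)=\cosh\tau_0\int\cosh\tau\,(\mathbb E_\omega f)\,\Psi''(\tau)\,d\tau .$$
Then $\Psi$ is supported in $I$, $|\Psi|\le1=\Psi(\tau_0)$ and $|\Psi''|\le Ch^{-2}$. Both $\Psi$ and $\Psi''$ are orthogonal to $e^{j\tau}$ for all integers $|j|\le p$.

**Lemma A.1.** *The functional $\Gamma$ has the following properties.*

*(a) $|\Gamma(f)|\le C\cosh\tau_0\,(\max_I\cosh)^{(d+1)/2}\,p^{1/2}h^{-3/2}d^{-1/4}\,\|f\|_{L^2(\sigma)}$.*

*(b) $\Gamma$ vanishes on constants and on neurons whose activation boundary misses $\mathcal A$. For every polynomial $P$ of degree at most $p$,*
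$$|\Gamma(\phi_{u,t})|\le C\cosh\tau_0\,\frac ph\,\max_I\big|\mathbb E\phi(Y+u_\perp Z)-P(Y)\big| .$$

*(c) If $Y'\neq0$ on $I$, then $|\Gamma(\phi_{u,t})|\le\cosh\tau_0\,(\max_I|Y'|+2\varepsilon\max_I|Y|)$.*

*(d) $|\Gamma(\phi_{\mathbf e,t_0})-1|\le\varepsilon^2$.*

*Proof.* Part (a) is Cauchy–Schwarz with respect to the density of $\tau$, using $\int(\Psi'')^2\le Cph^{-3}$.

For (b), if $f$ is affine on $\mathcal A$, then $\cosh\tau\,\mathbb E_\omega f$ is a combination of $e^{\pm\tau}$ on $I$. Likewise $P(Y)$ is a combination of the $e^{j\tau}$ with $|j|\le p$. Now use $\int|\Psi''|\le Cp/h$.

For (c), condition on $s=u_\perp Z$. On $I$, the distributional second derivative of $\phi(Y+s)$ is $Y\,1\{Y+s>0\}$ plus a point mass of size $|Y'|$ at the root of $Y+s$, if there is one. Integrate this against $\Psi$.

For (d), apply the same formula to $Y\cosh\tau_0=\sinh(\tau-\tau_0)$, and use $\cosh\varepsilon-1\le\varepsilon^2$. ∎

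## B Lower Bound in Fixed Dimension

Here constants depend on $d$, $f^*$ and $\eta$. We take $p=d$, let $n$ be large, and work on the event (4).

### B.1 Transversal and aligned neurons

**Lemma B.1 (Tangency bound).** *Let $(\mathbf e,t_0)$ be a kink of the teacher. If the boundary of $\phi_{u,t}$ meets $\mathcal A$, $u_\perp>0$ and $r=\sqrt{1-t^2}$, then*
$$|\Gamma(\phi_{u,t})|\lesssim(\varepsilon/u_\perp)^{d/2-1}(r+\varepsilon)^{d/2}.$$

*Proof.* Some $\tau_1\in I$ has $|Y(\tau_1)|\le u_\perp$, and then $|Y'(\tau_1)|\le r$ by (5). Since
$$Y(\tau)=Y(\tau_1)\cosh(\tau-\tau_1)+Y'(\tau_1)\sinh(\tau-\tau_1),$$
we have $|Y-Y(\tau_1)|\lesssim\varepsilon(r+\varepsilon)$ on $I$.

The derivative of $H$ of order $\lceil d/2\rceil-1$ is globally Lipschitz for even $d$ and globally $\frac12$-Hölder for odd $d$. So the Taylor polynomial $P$ of that degree at $s_0=Y(\tau_1)/u_\perp$ satisfies $|H(s)-P(s)|\lesssim|s-s_0|^{d/2}$ for all $s$. Apply Lemma A.1(b) with the polynomial $u_\perp P(\cdot/u_\perp)$. ∎

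**Lemma B.2 (Aligned neurons fall short).** *Let $\Lambda<\lambda^*$. There are $\kappa,\delta_0>0$ such that, with probability tending to one, every $\theta\in\Theta_{\rm BEoS}$ with $L(\theta)\le\delta_0$ has an index $j$ for which*
$$\sum_{k:\ (u_k,t_k)\text{ is within }\delta_0\text{ of }\pm(u_j^*,t_j^*)}|a_k|\le(1-\kappa)|a_j^*| .$$

*Proof.* Let $\alpha=(j,\pm)$ index the $2J$ oriented kinks, with neurons $\phi_\alpha$ and caps $\mathcal C_\alpha$. Let $\mathcal K_\alpha$ be the set of neurons of $\theta$ within $\delta_0$ of $\alpha$. These sets are disjoint for small $\delta_0$. Put
$$V_\alpha=\sum_{k\in\mathcal K_\alpha}v_k^2,\qquad W_\alpha=\sum_{k\in\mathcal K_\alpha}|w_k|^2 .$$
Each neuron in $\mathcal K_\alpha$ is bounded below on a fixed cap. So (3), with $U$ the whole sphere, gives $V_\alpha,W_\alpha\le C$, uniformly for small $\delta_0$.

For $\mu\in\{\sigma,\sigma_n\}$, let
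$$Q_\mu=\sup_{\mathbb E_\mu q^2\le1}\Big[(\mathbb E_\mu q)^2+\sum_\alpha\Big(V_\alpha|\mathbb E_\mu[q1_{\mathcal C_\alpha}\bar x]|^2+W_\alpha(\mathbb E_\mu[q\phi_\alpha])^2\Big)\Big].$$
For $k\in\mathcal K_\alpha$, we have $\|\phi_{u_k,t_k}-\phi_\alpha\|_\infty\le2\delta_0$. Also, $\mathcal C_k\triangle\mathcal C_\alpha$ lies in a slab of empirical mass $O(\delta_0)$. Hence (1) and Lemma 2.1 give
$$Q_{\sigma_n}\le\lambda_{\max}(G_n)+C\sqrt{\delta_0}\le\Lambda+C\sqrt{\delta_0}.$$
The number $Q_\mu$ is the top eigenvalue of the second-moment matrix of the finite vector $(1,\sqrt{V_\alpha}1_{\mathcal C_\alpha}\bar x,\sqrt{W_\alpha}\phi_\alpha)_\alpha$. By the law of large numbers, $Q_{\sigma_n}-Q_\sigma\to0$ uniformly over bounded $V,W$. So $Q_\sigma\le\Lambda+C\sqrt{\delta_0}$ with probability tending to one.

Suppose the conclusion fails for every $j$. By Cauchy–Schwarz,
$$\sqrt{V_{j,+}W_{j,+}}+\sqrt{V_{j,-}W_{j,-}}\ge(1-\kappa)|a_j^*| .$$
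We can therefore place at most one neuron on each oriented kink, with $v_\alpha^2\le V_\alpha/(1-\kappa)$ and $|w_\alpha|^2\le W_\alpha/(1-\kappa)$, so that the coefficients on $\Sigma_j$ sum to $a_j^*$. Since $\phi_{-u,-t}-\phi_{u,t}$ is affine, this network differs from $f^*$ by a smooth function. Thus $\lambda^*\le(\Lambda+C\sqrt{\delta_0})/(1-\kappa)$, which is false for small $\kappa$ and $\delta_0$. ∎

### B.2 Proof of the lower bounds in Theorem 3.2

Let $\theta\in\Theta_{\rm BEoS}$ with $\|\theta\|^2\le S$. Since $\Phi\le1$, we may assume $L(\theta)\le\delta_0$. Take $j$ from Lemma B.2, and build $\Gamma$ at $(\mathbf e,t_0)=(u_j^*,t_j^*)$ with
$$\rho=C_1\max\Big\{S^{-\frac1{2d-3}},\big(\tfrac{\log n}n\big)^{1/m}\Big\},\qquad \varepsilon=c_1\big(S\rho^{d/2}\big)^{-\frac2{d-2}} .$$
The constant $C_1\ge1$ is chosen so that, by (4), every geodesic ball of radius $s\in[\rho,1]$ has empirical mass $\gtrsim s^m$. The small constant $c_1$ is chosen last. For large $S_0$ and $n$ we have $\rho\le1$. Moreover $S\ge\rho^{3-2d}$, so $\varepsilon\le c_1\rho^3\le\rho$.

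*The teacher.* As $\varepsilon\to0$, we have $\Gamma(f^*)\to a_j^*$. Indeed, Lemma A.1(d) handles the $j$-th neuron, and integrating by parts gives $\Gamma(f_0)=O(\varepsilon)$. Every other teacher neuron either has $u_\perp>0$, so that Lemma B.1 applies, or eventually misses $\mathcal A$.

*Aligned neurons.* By Lemma A.1(c), there is a constant $\delta\le\delta_0$ such that $|\Gamma(\phi_{u,t})|\le1+\kappa/2$ whenever $(u,t)$ is within $\delta$ of $\pm(\mathbf e,t_0)$ and $\varepsilon\le\delta$. These neurons contribute at most $(1-\kappa/2)|a_j^*|$ to $|\Gamma(f_\theta)|$.

*Transversal neurons.* Let $\mathcal T$ be the set of remaining neurons whose boundary meets $\mathcal A$. A neuron whose boundary meets $\mathcal A$ is within $O(u_\perp+\varepsilon)$ of $\pm(\mathbf e,t_0)$. For small $c_1$, every neuron of $\mathcal T$ therefore has $u_\perp\gtrsim\delta$.

Put $r_k=\sqrt{1-t_k^2}$. Suppose $k\in\mathcal T$ and $r_k\ge s\ge\rho$. The cap $\mathcal C_k$ has angular radius at least $s$, so it contains an open geodesic ball of radius $s$ whose boundary meets $\mathcal A$. This ball lies in $U=\{|\mathbf e^\top x-t_0|\le3s\}$, and $\sigma_n(U)\lesssim s$. By (3),
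$$\sum_{k\in\mathcal T,\ r_k\ge s}v_k^2\lesssim s^{1-2m}=s^{3-2d}.$$
Summing over $s=2^i\rho$ and using $d>3$ gives $\sum_{k\in\mathcal T,\,r_k\ge\rho}v_k^2r_k^d\lesssim\rho^{3-d}$. For $r_k<\rho$ we use $\sum|a_k|\le S$. For $r_k\ge\rho$ we use Cauchy–Schwarz and $\sum|w_k|^2\le S$. Together,
$$\sum_{k\in\mathcal T}|a_k|(r_k+\varepsilon)^{d/2}\lesssim S\rho^{d/2}+\sqrt S\,\rho^{(3-d)/2}\le2S\rho^{d/2}.$$
By Lemma B.1, the neurons of $\mathcal T$ contribute $O(\varepsilon^{d/2-1}S\rho^{d/2})=O(c_1^{d/2-1})$.

For small $c_1$ we conclude that $|\Gamma(f^*-f_\theta)|\ge\kappa|a_j^*|/4$. Lemma A.1(a) then gives $R(\theta)\gtrsim\varepsilon^3\asymp\Phi(n,S)$. ∎

## C Proof of Theorem 3.4

All constants here are absolute. Since $\mathbb E[d(\mathbf e^\top x)^2]=1$ and $\mathbb E[d^2(\mathbf e^\top x)^4]\le3$, the Paley–Zygmund inequality gives mass at least $3/32$ to each of the caps $U_\pm=\{\pm\mathbf e^\top x\ge1/(2\sqrt d)\}$. An $n\times d$ matrix with independent, centered, isotropic, $O(1)$-sub-Gaussian rows has norm at most $\sqrt n+C(\sqrt d+s)$ with probability $1-2e^{-s^2}$ (Vershynin, 2018, Theorem 4.6.1). Combining this with Hoeffding's inequality and $n\ge d$, with probability $1-Ce^{-cn}$ we have
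$$\sigma_n(U_\pm)\ge\tfrac1{16},\qquad \mathbb E_n[xx^\top]\preceq\tfrac Cd\,\mathrm{Id}.\tag{6}$$

Build $\Gamma$ at $(\mathbf e,0)$ with
$$p=\lceil C_1\log B\rceil,\qquad\delta=c_1/\sqrt p,\qquad\varepsilon=\delta/(20\sqrt d).$$
We first choose $c_1\le\frac12$ small and then $C_1$ large. The condition $B\le e^{cd}$ with small $c$ ensures $p\le d$. Note that $p/h\lesssim p^{5/2}\sqrt d$.

Only neurons whose boundary meets $\mathcal A$ matter. They have $|t|\le1$, so $|Y|,|Y'|\le2$ on $I$. We distinguish three cases.

*Case 1: $u_\perp>\delta$.* On $I$, the ratio $Y/u_\perp$ stays within $1/(5\sqrt d)$ of some $s_0\in[-1,1]$.

If $|s_0|\le\frac12$, then $H''$ extends analytically to the open disc of radius $1/\sqrt d$ about $s_0$. On that disc $|1-s^2|\le1+2(\operatorname{Im}s)^2\le1+2/d$, so $|H''|\lesssim\sqrt d$. By Cauchy's estimates, $H''$ is within $C\sqrt d\,5^{-p}$ of a polynomial of degree $p-2$ on the relevant interval. If $|s_0|>\frac12$, then $|H''|\lesssim\sqrt d\,e^{-cd}\le\sqrt d\,e^{-cp}$ on that interval.

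In both situations, integrating twice shows that $H$ is within $Cd^{-1/2}e^{-cp}$ of a polynomial of degree at most $p$. Lemma A.1(b) gives $|\Gamma(\phi_{u,t})|\lesssim p^{5/2}e^{-cp}$.

*Case 2: $u_\perp\le\delta$ and $|t|>1/(16\sqrt d)$.* Here $|Y|\ge1/(32\sqrt d)$ on $I$, so $\phi(Y)$ equals either $0$ or $Y$ throughout $I$. Since $\sqrt d\,Z$ is centered and sub-Gaussian,
$$|\mathbb E\phi(Y+u_\perp Z)-\phi(Y)|\le\mathbb E\Big[|Z|\,1\Big\{|Z|\ge\tfrac1{32\delta\sqrt d}\Big\}\Big]\lesssim d^{-1/2}e^{-cp}.$$
Again $|\Gamma(\phi_{u,t})|\lesssim p^{5/2}e^{-cp}$.

*Case 3: $u_\perp\le\delta$ and $|t|\le1/(16\sqrt d)$.* Now $|u_\parallel|\ge\frac34$, and Lemma A.1(c) gives $|\Gamma(\phi_{u,t})|\le3$. By (6) and Markov's inequality, the set $\{\delta|x^\top\mathbf e'|>1/(16\sqrt d)\}$ has empirical mass at most $C\delta^2\le1/32$. On the rest of $U_+$ or $U_-$, according to the sign of $u_\parallel$, we have $u^\top x-t\ge1/(4\sqrt d)$.

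So every such neuron has $\sigma_n(\mathcal C_k)\ge1/32$ and $\mathbb E_n\phi_{u_k,t_k}\ge1/(128\sqrt d)$. By (3), these neurons satisfy $\sum v_k^2\lesssim\Lambda$ and $\sum|w_k|^2\lesssim\Lambda d$. Hence $\sum|a_k|\lesssim\Lambda\sqrt d$ over Case 3.

Combining the three cases,
$$|\Gamma(f_\theta)|\le C\Lambda\sqrt d+Cp^{5/2}e^{-cp}BA\sqrt d\le\tfrac12A\sqrt d$$
when $\eta A$ and $C_1$ are large enough. Lemma A.1(d) gives $\Gamma(f^*)\ge\frac34A\sqrt d$. Finally, Lemma A.1(a) reads $|\Gamma(f)|\lesssim p^{11/4}\sqrt d\,\|f\|_{L^2(\sigma)}$. Therefore $R(\theta)\gtrsim A^2p^{-11/2}$. ∎

## D Stable Networks That Attain the Rate

Constants again depend on $d$, $f^*$ and $\eta$, and we work on the event (4).

### D.1 Building a kink from tangent bubbles

A *bubble* is a function $(\rho^2-|z-c|^2)_+$ on $\mathbb R^m$. A *mixture* is an integral of bubbles against a finite signed measure, and its *mass* is the total variation of that measure. Put $N=m+4$. In the next two lemmas, all bubbles are supported in a ball whose radius depends only on $d$ and on the radius of the support of the given function.

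**Lemma D.1.** *Every $F\in C^N$ supported in a fixed ball is a mixture of mass $O(\|F\|_{C^N})$.*

*Proof.* Let $\mathsf K_\rho$ be convolution with the probability density $c_m\rho^{-m-2}(\rho^2-|z|^2)_+$. Then
$$\|(\mathrm{Id}-\mathsf K_\rho)F\|_{C^j}\le\min\{2\|F\|_{C^j},\ C\rho\|F\|_{C^{j+1}}\}.$$
Set $F_0=F$ and $F_{i+1}=(\mathrm{Id}-\mathsf K_{2^{-i}})F_i$. The supports grow by at most $2$ in total. Use the second bound for the last $N$ factors and the first bound for the others. This gives $\|F_i\|_\infty\lesssim2^{i-Ni}\|F\|_{C^N}$. So $F=\sum_i\mathsf K_{2^{-i}}F_i$ is a mixture of mass $\lesssim\sum_i2^{i(m+2)}\|F_i\|_\infty\lesssim\|F\|_{C^N}$. ∎

**Lemma D.2.** *Write $z=(z',s)$ with $s\in\mathbb R$. Let $\chi$ be smooth and supported in the ball of radius $3$, and let $0<\epsilon\le1$. There is a mixture $F$ of mass $O(\epsilon^{1-d/2})$ with*
$$|F(z)-\chi(z)s_+|\lesssim\epsilon\,1\{|s|\le\epsilon\}+\epsilon^2 .$$
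*The constants depend on $\chi$ only through bounds on finitely many derivatives.*

*Proof.* Say that a compactly supported function has *order* $i$ if it equals $s_+^i\,a(z)$ with $a$ smooth on $\{s\ge0\}$. Call $a(z',0)$ its leading coefficient.

Fix a nonzero, nonnegative $\zeta\in C_c^\infty((1,2))$. For $\xi\in C_c^\infty(\mathbb R^{m-1})$, mix the bubbles tangent to $\{s=0\}$:
$$\mathsf T\xi(z)=\iint\big(\rho^2-|z-(c',\rho)|^2\big)_+\,\xi(c')\,\zeta(\rho)\,dc'\,d\rho .$$
This vanishes for $s\le0$. For $s>0$, the substitution $c'=z'+\sqrt s\,y$ gives $\mathsf T\xi=s^{d/2}a(z',\sqrt s)$, where
$$a(z',\varsigma)=\int\Xi(\varsigma^2+|y|^2)\,\xi(z'+\varsigma y)\,dy,\qquad\Xi(b)=\int(2\rho-b)_+\,\zeta(\rho)\,d\rho .$$
The function $\Xi$ is smooth and vanishes for $b\ge4$. So $a$ is smooth, compactly supported and even in $\varsigma$. The operator $\partial_s=(2\varsigma)^{-1}\partial_\varsigma$ preserves smooth even functions, so $a(z',\sqrt s)$ is smooth on $\{s\ge0\}$. Thus $\mathsf T\xi$ has order $d/2$, and its leading coefficient is a fixed positive multiple of $\xi$.

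Let $k(s)=s_+^{N-d/2}\zeta_0(s)$, where $\zeta_0\in C_c^\infty(\mathbb R)$ equals $1$ near $0$. With convolution in $s$,
$$k*\mathsf T\xi=s_+^{N+1}\int_0^1(1-\lambda)^{N-d/2}\lambda^{d/2}\,\zeta_0((1-\lambda)s)\,a(z',\sqrt{\lambda s})\,d\lambda .$$
Hence, for $1\le i\le N$, the function $\partial_s^{N+1-i}(k*\mathsf T\xi)$ has order $i$, and its leading coefficient is a positive multiple of $\xi$. Cancelling leading coefficients one order at a time, we find $\xi_1,\dots,\xi_N$ such that
$$\chi\,s_+=\sum_{i=1}^N\partial_s^{N+1-i}(k*\mathsf T\xi_i)+F_{\rm rem},$$
where $F_{\rm rem}$ has order $N+1$ and therefore lies in $C^N$. Each step is linear in $\chi$ and uses finitely many of its derivatives.

Let $\varphi_\epsilon$ be an even mollifier in $s$ supported in $[-\epsilon,\epsilon]$, and set $F=\varphi_\epsilon*(\chi s_+)$. The error bound follows from Lipschitz continuity for $|s|\le\epsilon$ and from Taylor's theorem elsewhere.

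For $j\le N$, the function $(\varphi_\epsilon*k)^{(j)}$ has bounded support and is $O((\epsilon+|s|)^{-d/2})$. To see this, differentiate $\varphi_\epsilon$ when $|s|\le2\epsilon$ and differentiate $k$ otherwise. Its $L^1$ norm is therefore $O(\epsilon^{1-d/2})$. Translates of bubbles are bubbles, so each $(\varphi_\epsilon*k)^{(N+1-i)}*\mathsf T\xi_i$ is a mixture of the required mass. Lemma D.1 handles $\varphi_\epsilon*F_{\rm rem}$. ∎

### D.2 From bubbles to networks

**Charts.** Let $\pi(z)=(2z,|z|^2-1)/(1+|z|^2)$, in coordinates rotated to put the pole at any chosen point. The functions $1$, $z$ and $|z|^2$, divided by $1+|z|^2$, are affine in $x=\pi(z)$. So a bubble with bounded center and radius, divided by $1+|z|^2$, is a neuron $\phi(w^\top x-b)$ with $|(w,b)|\lesssim1$. Its cap is the image of the bubble's ball.

If the pole lies on the kink of $\phi_{u,t}$, then $(1+|z|^2)(u^\top\pi(z)-t)$ is a nonconstant affine function of $z$. For each teacher neuron, use two such poles and a smooth partition of unity. For $f_0$, use any two poles. This writes $f^*$ as a finite sum of *pieces* of the form
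$$\frac{\chi(z)(z_m-s_0)_+}{1+|z|^2}\qquad\text{or}\qquad\frac{\chi(z)}{1+|z|^2},\qquad\chi\in C_c^\infty(\mathbb R^m).$$
Write $\Sigma$ for the kink of a piece. For a smooth piece, read $\operatorname{dist}(\cdot,\Sigma)$ as $1$.

**Cells.** Fix a resolution $\ell>0$. For each piece, fix a $1$-Lipschitz scale function $\varrho:\mathbb S^{d-1}\to(0,1]$. Let $C_0$ be a large constant depending only on $d$.

The Whitney construction (Hörmander, 1983, §1.4) gives a smooth partition of unity subordinate to balls $\mathbb B(z_\iota,r_\iota)$, with $r_\iota=\varrho(\pi z_\iota)/(10C_0)$ and $j$-th derivatives $O(r_\iota^{-j})$. The enlarged caps $U_\iota=\pi(\mathbb B(z_\iota,C_0r_\iota))$ have bounded overlap, and $\varrho\asymp r_\iota$ on $U_\iota$. Keep the finitely many cells that meet the support of $\chi$. Call a cell a *kink cell* if $\mathbb B(z_\iota,2r_\iota)$ meets the kink, and *regular* otherwise.

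Rescale each cell to unit size. Apply Lemma D.2 with $\epsilon=\min\{1,\ell/r_\iota\}$ on kink cells, and Lemma D.1 on regular cells. A bubble in the rescaled variable is $r_\iota^{-2}$ times a bubble in $z$. We obtain mixtures of neurons with caps in $U_\iota$, of masses
$$\mu_\iota\lesssim\begin{cases}r_\iota^{-1}+r_\iota^{d/2-2}\,\ell^{1-d/2}&\text{on kink cells},\\[2pt] r_\iota^{-2}\big(r_\iota+\operatorname{dist}(\pi z_\iota,\Sigma)\big)&\text{on regular cells}.\end{cases}\tag{7}$$

Regular cells are represented exactly. The error of a kink cell is supported in $U_\iota$ and has squared $L^2$ norm $O(r_\iota^{m+2}\epsilon^3)=O(r_\iota^{m-1}\ell^3)$. By bounded overlap, $\sum r_\iota^{m-1}\lesssim1$ over kink cells. So the total squared error is $O(\ell^3)$.

**Parameters.** Replace each mixture by a finite sum of no greater mass, with arbitrarily small uniform error and no input on a boundary. Realize each term $\nu\,\phi(w^\top x-b)$ with output weight $\pm\sqrt{|\nu|}$ and hidden parameters $\sqrt{|\nu|}\,(w,b)$. Its parameter gradient vanishes outside $U_\iota$ and has squared norm $O(|\nu|)$.

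By Cauchy–Schwarz, cell $\iota$ contributes $O(\mu_\iota\,\sigma_n(U_\iota)\,\mathbb E_n[q^21_{U_\iota}])$ to (1). Bounded overlap now gives
$$R\lesssim\ell^3,\qquad\|\theta\|^2\lesssim\sum_\iota\mu_\iota,\qquad\lambda_{\max}(G_n)\le1+C\max_\iota\mu_\iota\,\sigma_n(U_\iota).\tag{8}$$

### D.3 Proof of the upper bounds in Theorem 3.2 and of Corollary 3.3

**Part (a).** Choose $\theta^0$ such that $f^*-f_{\theta^0}$ is smooth and the population eigenvalue in Definition 3.1 is below $\Lambda$. By the law of large numbers, $\lambda_{\max}(G_n(\theta^0))$ stays below $\Lambda$ by a fixed margin with probability tending to one.

Represent $f^*-f_{\theta^0}$ as above with a small constant scale $\varrho\equiv r$. All cells are regular. The added neurons have bounded total norm and increase $\lambda_{\max}(G_n)$ by $O(r^{m-2})$. The uniform error is arbitrarily small, so Lemma 2.1 finishes the proof.

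**Part (b), $S\le S_n$.** Take $\varrho\equiv r=C_2S^{-1/(2d-3)}$ and $\ell=Mr^3$, with constants $C_2,M\ge1$. Then $r^3\ge r^m\ge(\log n)/n$, so $\sigma_n(U_\iota)\lesssim r^m$.

There are $O(r^{2-d})$ kink cells, each of mass $O(r^{-1}+M^{1-d/2}r^{1-d})$. There are $O(r^{1-d})$ regular cells, each of mass $O(r^{-2})$. Since $d\ge4$, (8) gives
$$\|\theta\|^2\lesssim r^{3-2d},\qquad\lambda_{\max}(G_n)\le1+C\big(M^{1-d/2}+r^{d-3}\big),$$
with constants independent of $M$.

The pointwise error is $O(\ell)$ within distance $O(\ell)$ of a kink and $O(\ell^2/r)$ elsewhere. By (4), $L\lesssim\ell^3$ once $Mr\le1$.

Choose $C_2$ so that $\|\theta\|^2\le S/2$. Then choose $M$ large, and finally $S_0$ large. Since $\Lambda>1$, Lemma 2.1 shows that $\lambda_{\max}(\nabla^2L)$ is below $\Lambda$ by a fixed margin. Moreover $R+L\lesssim r^9\asymp S^{-9/(2d-3)}$.

**Corollary 3.3.** The lower bound follows from Theorem 3.2. For the upper bound, let $S\ge n^{4/3}$. The residuals $\epsilon_i$ of the preceding network are $O(r^3)=O(n^{-2/m})$. We cancel each with one private neuron, as in the flat interpolant of Liang et al. (2025a).

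Its cap is centered at $x_i$ and has radius $\Delta_i=\min\{n^{-1/m},\frac13\min_{i'\ne i}\operatorname{dist}(x_i,x_{i'})\}$. Its mass is $\mu_i\lesssim n^{-2/m}\Delta_i^{-2}$. Since $\mathbb P(\Delta_i<s)\lesssim ns^m$ and $m\ge3$, Markov's inequality and a union bound give
$$\sum_i\mu_i\lesssim n\log n,\qquad\max_i\mu_i\lesssim n^{2/m}\log n$$
with probability tending to one.

The caps are disjoint and each contains one input. The new neurons therefore add $o(S)$ to $\|\theta\|^2$ and $O(\max_i\mu_i/n)=o(1)$ to $\lambda_{\max}(G_n)$. Their sum has squared $L^2(\sigma)$ norm $\lesssim\frac1n\sum_i\epsilon_i^2\lesssim r^9$. This gives the required BEoS interpolant.

**Part (b), $S\ge S_n$.** Since $\mathcal E$ is nonincreasing and powers of $\log n$ are allowed, it suffices to treat $S\ge S_n\log^8n$. Let $\mathcal X$ be the set of inputs, put $\rho_0=n^{-1/m}$, and take
$$\varrho=\min\big\{\rho_0,\ \max\{\operatorname{dist}(\cdot,\Sigma),\operatorname{dist}(\cdot,\mathcal X)\}\big\}.$$
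At the center of a kink cell, $\operatorname{dist}(\cdot,\Sigma)<\varrho$, so $\operatorname{dist}(\cdot,\mathcal X)\ge\varrho$. Hence $U_\iota$ contains no input. Kink cells thus affect neither the Hessian nor the training loss, and $L$ can be made arbitrarily small.

Put $\delta_i=\operatorname{dist}(x_i,\Sigma)$. We have $\mathbb P(\delta_i<s)\lesssim s$, $\mathbb P(\operatorname{dist}(x,\mathcal X)<s)\lesssim ns^m$, and $d/2<m$. Markov's inequality, applied after truncating $\delta_i$ at $1/(n\log n)$, gives with probability tending to one
$$\sum_i\delta_i^{-1}\le n\log^2n,\qquad\int_\Sigma\varrho^{-d/2}\le\rho_0^{-d/2}\log n .$$
Also, $\max\{\operatorname{dist}(x,\Sigma),\operatorname{dist}(x,x_i)\}\ge\frac13(\delta_i+\operatorname{dist}(x,x_i))$. It follows that
$$\varrho\gtrsim\frac1{n\log^2n},\qquad\int\varrho^{-m-1}d\sigma\lesssim\rho_0^{-m-1}+n\log^2n .$$

By (7), a regular cell has mass $O(\rho_0^{-2})$ if $\varrho=\rho_0$ at its center, and mass $O(r_\iota^{-1})$ otherwise. Therefore
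$$\sum_\iota\mu_\iota\lesssim\rho_0^{-m-2}+\int\varrho^{-m-1}d\sigma+\ell^{1-d/2}\int_\Sigma\varrho^{-d/2}\lesssim n^{1+2/m}+\ell^{1-d/2}n^{\frac d{2m}}\log n .$$
By (4), we also have $\max_\iota\mu_\iota\sigma_n(U_\iota)\lesssim\log^3n$.

Now divide all output weights by $\log^2n$ and multiply all hidden parameters by $\log^2n$. The function is unchanged. Each bubble has height $O(\rho_0^2)$, so the squared gradient of a term becomes
$$O\big(|\nu|(\log^{-4}n+\rho_0^4\log^4n)\big)=O(|\nu|\log^{-4}n).$$
Hence $\lambda_{\max}(G_n)\le1+o(1)$, the network lies in $\Theta_{\rm BEoS}$, and
$$\|\theta\|^2\le C\log^5n\,\big(n^{1+2/m}+\ell^{1-d/2}n^{\frac d{2m}}\big).$$
Since $1+2/m\le2-1/m$, the first term is at most $S/2$. Choose $\ell$ so that the second equals $S/2$. Then $R+L\lesssim\ell^3\le(\log n)^C\,\Phi(n,S)$. ∎
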